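# The Fastest Noise of a Given Magnitude: Its Escape Time from a Basin and Its Alignment with the Flattest Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2019) compared gradient noises of equal magnitude through the indicator $\operatorname{Tr}(H\Sigma)$, which is largest for noise along the sharpest direction of a minimum. We ask which noise of a given magnitude leaves the basin of the minimum soonest, when the covariance may depend on the whole past. At small noise level $\varepsilon$, we prove that the least mean escape time is $(1+o(1))\,\pi(\lambda\mu)^{-1/2}e^{h/\varepsilon}$ in every dimension. Here $h$ is the barrier height, and $\lambda,\mu$ are the curvatures at the two ends of the gradient flow line from the lowest saddle to the minimum. The determinants of the Eyring–Kramers law disappear. A rank-one noise tangent to that line attains the optimum, both in mean and at every quantile. Outside an exceptional case, every asymptotically fastest noise spends almost all of its time along the *flattest* direction. It therefore minimizes $\operatorname{Tr}(H\Sigma)$, and noise along the sharpest direction is exponentially slower.

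## 1. Introduction

The noise of stochastic gradient descent (SGD) is far from isotropic, and its shape affects which minima the algorithm can leave. To separate shape from size, Zhu et al. (2019) fixed the trace of the covariance $\Sigma$. They showed that the expected loss initially grows at a rate proportional to $\operatorname{Tr}(H\Sigma)$, where $H$ is the Hessian at the minimum. They observed that noise along the top eigenvector maximizes this rate, and suggested designing optimizers accordingly.

Escape over a barrier has been studied mainly for a *prescribed* noise. Freidlin and Wentzell (2012) give the exponential order of the escape time. Xie et al. (2021), Ibayashi and Imaizumi (2021) and Mori et al. (2022) analyze it for models of SGD noise. The sharp prefactor goes back to Kramers (1940) and was proved for reversible diffusions by Bovier et al. (2004). Extensions to irreversible or degenerate diffusions are due to Lee and Seo (2020), Bony et al. (2022) and Nectoux (2026), the last confirming a prediction of Bouchet and Reygner (2016).

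Another line of work optimizes the dynamics. Dupuis and Kushner (1989) control escape probabilities on the logarithmic scale, and Arapostathis and Borkar (2020) characterize optimal exit rates at a fixed noise level. Larsson and Ruf (2020) and Cox and Robinson (2021) control a martingale under the same trace constraint as ours, but with no drift and hence no barrier. Lelièvre et al. (2024) and Cui et al. (2024) optimize a diffusion matrix for sampling. They normalize it on average and change the drift with it to preserve the Gibbs measure.

To our knowledge, the least escape time under the trace constraint has not been determined. We determine it, including the constant. Our results are as follows.

(1) We prove a sharp lower bound on the escape time that holds for all adapted covariances at once, and construct a feedback rule that attains it.

(2) We show that the fastest noise is asymptotically unique in a time-averaged sense. Except in a case that an arbitrarily small perturbation of the loss removes, it minimizes $\operatorname{Tr}(H\Sigma)$.

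(3) We show that a fixed rule loses an exponential factor if it is misaligned near even one point of the escape path.

## 2. Background

**Gradient descent with unbiased noise.** Let $L:\mathbb R^D\to\mathbb R$ be smooth, with $D\ge2$. We consider

$$d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{2\varepsilon}\,dM_t,\qquad d\langle M\rangle_t=\Sigma_t\,dt,\qquad\theta_0=0,\tag{1}$$

where $M$ is a continuous martingale on any filtered probability space. The noise is *admissible* if

$$\operatorname{Tr}\Sigma_t\le1\quad\text{for all }t.\tag{2}$$

With equality, this is the constraint of Zhu et al., whose covariance is our $2\varepsilon\Sigma_t$. The process $\Sigma_t$ may be degenerate, may depend on $\varepsilon$ and on the past, and may use extra randomness.

**The basin.** Let $\mathcal B$ be the set of points that the gradient flow carries to $0$. We assume the following throughout.

- **(A1)** $L(0)=0$, $\nabla L(0)=0$, and $H=\nabla^2L(0)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$.
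- **(A2)** $L$ attains its minimum $h$ over $\partial\mathcal B$ at a single point $z$. This is a nondegenerate critical point with exactly one negative Hessian eigenvalue, $-\mu$. Exactly one of the two orbits leaving $z$ lies in $\mathcal B$.
- **(A3)** $\overline{\mathcal B}\cap\{L\le h+c_0\}$ is compact for some $c_0>0$.

**The escape curve.** Let $\gamma:[0,\ell]\to\mathbb R^D$ be the orbit in (A2), parametrized by arc length from $\gamma(0)=0$ to $\gamma(\ell)=z$. Its initial tangent $u=\gamma'(0)$ exists and is an eigenvector of $H$ (Lemma 1). We write $Hu=\lambda u$ and

$$T_\varepsilon=\frac{\pi}{\sqrt{\lambda\mu}}\,e^{h/\varepsilon}.\tag{3}$$

## 3. The fastest escape from a basin

### 3.1 The escape time

**Definition 1 (Escape time).** The escape time of (1) is $\tau=\inf\{t:\theta_t\notin\mathcal B\}$.

Thus $\tau$ is the first time at which switching off the noise would no longer return the parameters to $0$. The process need only be defined up to $\tau$.

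**Proposition 1 (The fastest escape).**

(1) *There are numbers $\eta_\varepsilon\to0$, depending only on $L$, such that every admissible noise satisfies*

$$P(\tau>t)\ge(1-\eta_\varepsilon)\exp\big(-(1+\eta_\varepsilon)\,t/T_\varepsilon\big)\qquad\text{for all }t\ge0.$$

(2) *There is a smooth feedback rule $\Sigma_t=\Sigma^*_\varepsilon(\theta_t)$, of trace exactly one, for which $E\tau/T_\varepsilon\to1$ and $\tau/T_\varepsilon$ converges in law to the standard exponential distribution. Near $\gamma$, this rule has rank one and is asymptotically tangent to $\gamma$.*

*In particular, as $\varepsilon\to0$,*

$$\inf_{\text{admissible noises}}E\tau=(1+o(1))\,\frac{\pi}{\sqrt{\lambda\mu}}\,e^{h/\varepsilon}.$$

All proofs are in the Appendix. We make two remarks.

First, $T_\varepsilon$ is Kramers' time to reach the top of the one-dimensional profile $L\circ\gamma$. The bending of $\gamma$, the width of the valley around it, and the dimension have no effect at leading order.

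Second, the result cannot be obtained by comparison with $\Sigma=I$, which dominates every admissible covariance and uses $D$ times the budget. For $\Sigma=I$, the Eyring–Kramers transition time in a double well is asymptotic to

$$\frac{2\pi}{\mu}\sqrt{\frac{|\det\nabla^2L(z)|}{\det H}}\;e^{h/\varepsilon}.$$

Half of this is the time needed to reach $\partial\mathcal B$, and it can be larger or smaller than $T_\varepsilon$. When the pass is narrower than the well, in the sense of transverse determinants, the best noise of trace $1$ beats isotropic noise of trace $D$.

### 3.2 Why the determinants disappear

This subsection is only a guide to the proof. The Bellman equation of the problem is

$$\varepsilon\,\lambda_{\max}(\nabla^2F)_+-\nabla L\cdot\nabla F=1 .$$

Insert $F=a\,e^{L/\varepsilon}$. A Laplacian would produce the whole trace of $\nabla^2L$. The largest eigenvalue produces only the second derivative of $L$ along $\nabla L$. The resulting transport equation makes $a|\nabla L|$ constant along flow lines, exactly as in one dimension.

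We turn this into explicit sub- and supersolutions. The main difficulties are that the operator is fully nonlinear and degenerate, and that $\gamma$ need not be $C^2$ at the minimum. Expansions in a tube with a transverse Riccati equation are classical for linear equations (Ludwig, 1975; Maier and Stein, 1993), and we borrow that form. We also use noise tangent to level sets to confine the process, as in Larsson and Ruf (2020).

## 4. The relationship between the fastest noise and the curvature

**The fastest noise is unique.** There is no substantially different way to attain $T_\varepsilon$.

**Proposition 2 (Alignment of every fastest noise).** *If a family of admissible noises satisfies $E\tau/T_\varepsilon\to1$, then*

$$\frac1{E\tau}\,E\!\int_0^\tau\|\Sigma_t-uu^T\|\,dt\to0,\qquad\text{and hence}\qquad\frac1{E\tau}\,E\!\int_0^\tau\operatorname{Tr}(H\Sigma_t)\,dt\to\lambda .$$

**Its direction is the flattest one.** It is classical that a typical orbit enters a minimum along the slowest eigendirection. The next statement applies this to the particular orbit $\gamma$.

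**Proposition 3 (The exceptional case is unstable).** *If $\lambda>\lambda_D$, then $\gamma$ ends in the strong stable manifold of $0$, which has positive codimension. Moreover, there is a smooth, compactly supported $\varphi$ with the following property. For all small $a\ne0$, the loss $L+a\varphi$ satisfies (A1)–(A3) with the same $\mathcal B,H,h,\mu$, and has $\lambda=\lambda_D$.*

The number $\lambda_D$ is the least value of $\operatorname{Tr}(H\Sigma)$ over covariances of trace one. So, outside the exceptional case, **every fastest noise asymptotically minimizes the indicator $\operatorname{Tr}(H\Sigma)$**. This holds wherever the saddle lies.

**Misalignment has an exponential cost.**

**Proposition 4 (The cost of a misaligned rule).** *Let $\mathcal U$ be a neighborhood of an interior point of $\gamma$, and let $c_1>0$. There is $h'>h$ such that, for small $\varepsilon$, every admissible noise with*

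$$\nabla L(\theta_t)^T\Sigma_t\nabla L(\theta_t)\le(1-c_1)|\nabla L(\theta_t)|^2\qquad\text{whenever }\theta_t\in\mathcal U$$

*has $E\tau\ge e^{h'/\varepsilon}$. This applies to every admissible rule $\Sigma(\theta)$ that is independent of $\varepsilon$, continuous at $0$, and has $\Sigma(0)\neq uu^T$.*

It therefore covers isotropic noise, trace-normalized Hessian noise, and trace-normalized SGD noise of rank at least two at the minimum. It also covers noise along the top Hessian eigenvector whenever $\lambda_1$ is simple and $\lambda\ne\lambda_1$.

## 5. A separable example

Let

$$L(\theta)=\lambda\Big(\frac{\theta_1^2}{2}-\frac{\theta_1^3}{3}\Big)+\frac12\sum_{i\ge2}a_i\theta_i^2,\qquad a_i>\lambda .$$

Then $\mathcal B=\{\theta_1<1\}$, $h=\lambda/6$ and $\mu=\lambda$. For a constant covariance with $\Sigma_{11}>0$, the coordinate $\theta_1$ is a one-dimensional diffusion, and Kramers' formula gives $E\tau\sim(\pi/\lambda)e^{h/(\varepsilon\Sigma_{11})}$.

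| Noise | $\operatorname{Tr}(H\Sigma)$ | $\lim\varepsilon\log E\tau$ |
|---|---|---|
| Top eigenvector | $\lambda_1$ | never escapes |
| $H/\operatorname{Tr}H$ | $\operatorname{Tr}H^2/\operatorname{Tr}H$ | $h\operatorname{Tr}H/\lambda$ |
| $I/D$ | $\operatorname{Tr}H/D$ | $hD$ |
| Bottom eigenvector | $\lambda$ | $h$ |

Going down the table, the indicator decreases and escape becomes faster. Proposition 1 shows that the time in the last row, with its prefactor, remains optimal when the valley bends and changes width, provided the noise follows the valley.

## 6. Discussions

**What the indicator measures.** Our results do not contradict the propositions of Zhu et al., which concern the expected loss over a short time. Sharp directions gain loss quickly, but they also lose it quickly. In their quadratic model, the expected loss tends to $\varepsilon\operatorname{Tr}\Sigma/2$ whatever the shape of $\Sigma$.

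**The role of sharpness.** At equal $h$ and $\mu$, the optimal time is proportional to $\lambda^{-1/2}$. Sharper minima can therefore still be left sooner. Outside the exceptional case, however, only the smallest eigenvalue matters.

**Scope.** We work in continuous time, with $L$ and $D$ fixed as $\varepsilon\to0$. The optimal rule uses the curve $\gamma$, so it is a benchmark for optimizers and not a practical algorithm. We do not treat degenerate minima or several lowest saddles.

## 7. Conclusion

Under a trace constraint, the fastest escape from a basin follows the one-dimensional Kramers law along the flow line to the lowest saddle. No adapted noise improves the constant, and every noise that attains it concentrates on the direction in which that line enters the minimum. Apart from an unstable exceptional case, this is the flattest direction.

## References

- A. Arapostathis and V. S. Borkar (2020). A variational characterization of the optimal exit rate for controlled diffusions. arXiv:2002.05348.
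- J.-F. Bony, D. Le Peutrec and L. Michel (2022). Eyring–Kramers law for Fokker–Planck type differential operators. arXiv:2201.01660.
- F. Bouchet and J. Reygner (2016). Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes. *Ann. Henri Poincaré* 17.
- A. Bovier, M. Eckhoff, V. Gayrard and M. Klein (2004). Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6.
- A. M. G. Cox and B. A. Robinson (2021). Optimal control of martingales in a radially symmetric environment. arXiv:2108.04583.
- T. Cui, X. Tong and O. Zahm (2024). Optimal Riemannian metric for Poincaré inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554.
- P. Dupuis and H. Kushner (1989). Minimizing escape probabilities: a large deviations approach. *SIAM J. Control Optim.* 27.
- M. Freidlin and A. Wentzell (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
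- M. Hirsch, C. Pugh and M. Shub (1977). *Invariant Manifolds*. Springer.
- H. Ibayashi and M. Imaizumi (2021). Exponential escape efficiency of SGD from sharp minima in non-stationary regime. arXiv:2111.04004.
- H. A. Kramers (1940). Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica* 7.
- M. Larsson and J. Ruf (2020). Minimum curvature flow and martingale exit times. arXiv:2003.13611.
- J. Lee and I. Seo (2020). Non-reversible metastable diffusions with Gibbs invariant measure I. arXiv:2008.08291.
- T. Lelièvre, G. Pavliotis, G. Robin, R. Santet and G. Stoltz (2024). Optimizing the diffusion coefficient of overdamped Langevin dynamics. arXiv:2404.12087.
- D. Ludwig (1975). Persistence of dynamical systems under random perturbations. *SIAM Review* 17.
- R. Maier and D. Stein (1993). The escape problem for irreversible systems. *Phys. Rev. E* 48.
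- T. Mori, L. Ziyin, K. Liu and M. Ueda (2022). Power-law escape rate of SGD. *ICML*.
- B. Nectoux (2026). The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential. arXiv:2612.22087.
- Z. Xie, I. Sato and M. Sugiyama (2021). A diffusion theory for deep learning dynamics. *ICLR*.
- Z. Zhu, J. Wu, B. Yu, L. Wu and J. Ma (2019). The anisotropic noise in stochastic gradient descent: its behavior of escaping from sharp minima and regularization effects. *ICML*; arXiv:1803.00195.

## Appendix A. Derivations and proofs

Throughout, $\varepsilon$ is small, and $c,C>0$ are constants independent of $\varepsilon$ and of the noise. A matrix $\Sigma$ is admissible if $\Sigma\succeq0$ and $\operatorname{Tr}\Sigma\le1$. We write

$$\mathcal A_\Sigma f=\varepsilon\operatorname{Tr}(\Sigma\nabla^2f)-\nabla L\cdot\nabla f .$$

The index $j=1$ marks objects used for the lower bound on $\tau$, and $j=0$ those used for the upper bound. We omit the index when a statement holds for both.

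### A.1 The basin and the escape curve

Put $\mathcal N=\overline{\mathcal B}\cap\{L\le h+c_0\}$. The set $\partial\mathcal B\cap\mathcal N$ is compact and forward invariant, and it shrinks to $z$ as $c_0\downarrow0$. Fix $c_0$ so small that this set lies in the local stable manifold of $z$. Then $0$ and $z$ are the only critical points in $\mathcal N$.

The local stable manifold cuts a small ball around $z$ into two parts, neither of which meets $\partial\mathcal B$. By (A2), one part lies in $\mathcal B$ and the other is disjoint from it. Nondegeneracy and compactness give

$$\begin{gathered}L\ge c|x|^2,\quad|\nabla L|\ge c\operatorname{dist}(x,\{0,z\}),\quad\min(L,|L-h|)\le C|\nabla L|^2\quad\text{on }\mathcal N,\\ L\ge h+c|x-z|^2\quad\text{on }\partial\mathcal B\cap\mathcal N.\end{gathered}\tag{4}$$

**Lemma 1.** *The curve $\gamma$ has finite length. There are a unit eigenvector $u$ of $H$, with eigenvalue $\lambda$, and $\alpha\in(0,1]$ such that, as $s\downarrow0$,*

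$$\gamma'(s)=u+O(s^\alpha),\qquad|\nabla L(\gamma(s))|=\lambda s+O(s^{1+\alpha}).$$

*Proof.* Let $x(t)\to0$ be the orbit and put $v=\nabla L(x(t))$. Then $\dot v=-(H+R(t))v$, with $R=O(e^{-at})$ for some $a>0$. Let $\lambda\in(0,\infty)$ be the supremum of the $b$ for which $v=O(e^{-bt})$. Choose $a'\in(0,a/2)$ so that $H$ has no eigenvalue in $(\lambda,\lambda+a']$.

Since $Rv=O(e^{-(\lambda+a')t})$, variation of constants in an orthonormal eigenbasis $(u_i)$ gives

$$v=\sum_{\lambda_i\le\lambda}c_ie^{-\lambda_it}u_i+O(e^{-(\lambda+a')t}).$$

By the definition of $\lambda$, the $c_i$ with $\lambda_i<\lambda$ vanish, and not all $c_i$ vanish. Thus $v=c\,e^{-\lambda t}(u+O(e^{-a't}))$. The claims follow from $s=\int_t^\infty|v|$ and $\gamma'=v/|v|$. ∎

Extend $\gamma$ smoothly beyond $\ell$ along the unstable manifold of $z$. Put $n=\gamma'$. Let the $D\times(D-1)$ matrix $E(s)$ be a parallel orthonormal normal frame, so that $n'=Ek$ and $E'=-nk^T$ for a vector $k(s)$. Define

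$$U_0=L\circ\gamma,\qquad A=E^T\nabla^2L(\gamma)E,\qquad d(s)=\min(|s|,|\ell-s|).$$

On $(0,\ell)$ we have $U_0'\asymp d$. Differentiating $\nabla L(\gamma)=U_0'n$ gives

$$U_0'k=E^T\nabla^2L(\gamma)\,n,\qquad A'=E^T(\nabla^2L(\gamma))'E-2U_0'kk^T.$$

By Lemma 1 and $E^Tn=0$, the right side of the first identity is $O(s^\alpha)$ near $0$. Everything is smooth near $\ell$. These identities and their derivatives therefore yield

$$|k|+\|A'\|\le Cd^{\alpha-1},\qquad|k'|+\|A''\|\le Cd^{\alpha-2}.\tag{5}$$

In particular, $E$ and $A$ have limits at $0$, approached at rate $s^\alpha$. Both $A(0)$ and $A(\ell)$ are positive definite. In between, $A$ need not be.

**Lemma 2.** *After decreasing $\alpha$, there are symmetric matrices $K_j(s)$, for $j=0,1$ and $0<s<\ell$, such that*

$$U_0'(K_j'-A')=AK_j+K_jA-2jK_j^2,\tag{6}$$

*$A-K_j\succeq cI$, and the $i$-th derivative of $K_j$ is $O(d^{\alpha-i})$ for $i=0,1,2$.*

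*Proof.* Use the time $t\in\mathbb R$ defined by $\dot s=U_0'(s)$. At both ends, $d$ decays like an exponential of $|t|$, and $A$ converges exponentially to a positive definite limit. Hence the propagator $P(t,r)$ of $\dot y=Ay$ satisfies $\|P(t,r)\|\le Ce^{-c(r-t)}$ for $t\le r$.

For $B_0=A^2$ and $B_1=I$, set

$$Y_j(t)=2\int_t^\infty P(t,r)B_j(r)P(t,r)^T\,dr .$$

This matrix is bounded and positive definite, and it solves $\dot Y_j=AY_j+Y_jA-2B_j$.

At either end, the limiting equation has the constant solution $A_\infty$ if $j=0$, and $A_\infty^{-1}$ if $j=1$, where $A_\infty$ is the limit of $A$. The difference $W$ between $Y_j$ and this constant is bounded. On the corresponding half-line it solves $\dot W=AW+WA+O(e^{-c|t|})$. Variation of constants, backward in time, shows that $W$ decays exponentially.

Take $K_0=A-Y_0$ and $K_1=A-Y_1^{-1}$. Substitution gives (6). The limits just found give $A-K_j\succeq cI$ and $K_j=O(d^\alpha)$. The derivative bounds follow from (5) and (6). ∎

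### A.2 A tube and a one-dimensional profile

Set

$$\Lambda=\log(1/\varepsilon),\qquad w=\Lambda\sqrt\varepsilon,\qquad\beta=\alpha/8,\qquad\rho=\varepsilon^{1/2-\beta}.$$

We write $\tilde O(r)$ for a quantity bounded by $C\Lambda^Cr$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define

$$X(s,y)=(1-\chi(s/\rho))\,(su+E(0)y)+\chi(s/\rho)\,(\gamma(s)+E(s)y),$$

$$U(s)=(1-\chi(s/\rho))\,\lambda s^2/2+\chi(s/\rho)\,U_0(s).$$

The *tube* is the image under $X$ of $\{-w\le s\le\ell+\sqrt\varepsilon,\ |y|\le w\}$. Its *middle* is the part with $\rho\le s\le\ell-\rho$, and the rest forms its two *ends*.

For $s\le\rho$, Lemma 1 and (5) show that the derivatives of order $i\le2$ of $X-su-E(0)y$ are $O(\rho^{1+\alpha-i})$. Throughout the tube, the differential of $X$ is uniformly $o(1)$-close to the continuous orthogonal frame $(n,E)$, which we take constant for $s<0$. Since $\gamma$ is a simple $C^1$ curve, $X$ is a diffeomorphism onto the tube. We regard $s$ and $y$ as functions of $x$, and put $\nu=\nabla s/|\nabla s|$.

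Near $z$, the chart is smooth and independent of $\varepsilon$, and the stable manifold has the form $s=\ell+O(|y|^2)$. Hence

$$s\le\ell+Cw^2\quad\text{at all points of the tube that lie in }\mathcal N.\tag{7}$$

Next we tilt the profile $U$ slightly, in order to absorb errors later. Put

$$\delta(s)=\frac{\Lambda^{-2}\,\varepsilon\,s_+}{(\sqrt\varepsilon+s_+)(\sqrt\varepsilon+d(s))},\qquad V_j(s)=U(s)+(-1)^j\int_0^s\delta ,$$

$$\Phi_j(s)=1+\frac1\varepsilon\int_{-w}^s\int_{-\infty}^re^{(V_j(r)-V_j(r'))/\varepsilon}\,dr'\,dr .$$

Then $\Phi_j$ is increasing and $C^2$, and

$$\varepsilon\Phi_j''-U'\Phi_j'=1+(-1)^j\delta\,\Phi_j'.\tag{8}$$

**Lemma 3.** *The following hold for $-w\le s\le\ell+\sqrt\varepsilon$.*

(a) *$1\le\Phi(s)\le C\Lambda e^{U(s_+)/\varepsilon}$. Also $\Phi\ge c\,e^{h/\varepsilon}$ when $s=\ell+O(\sqrt\varepsilon)$, and $\Phi=(1+o(1))T_\varepsilon$ when $|s-\ell|\le\sqrt\varepsilon/\Lambda$.*

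(b) *$\delta\Phi'\ge c\Lambda^{-3}\Phi-C\Lambda^{-2}$.*

(c) *In the ends, $\Phi'\le C\rho\Phi/\varepsilon$ and $|\Phi''|\le C\rho^2\Phi/\varepsilon^2$.*

(d) *In the middle, $p:=\varepsilon\Phi'/\Phi=U'+O(\varepsilon/d)$ and $\Phi\ge e^{c\rho^2/\varepsilon}$.*

(e) *$\Phi_1''>0$ for $s\le\ell-\sqrt\varepsilon/\Lambda$. For each fixed $R$, $\varepsilon\Phi_1''\ge c_R>0$ when $|s|\le R\sqrt\varepsilon$.*

*Proof.* Since $\int\delta\le C\varepsilon/\Lambda$, we have $V=U+o(\varepsilon)$. Write $\Phi'=\varepsilon^{-1}Ze^{V/\varepsilon}$ with $Z(s)=\int_{-\infty}^se^{-V/\varepsilon}$. For $s\le0$, the Gaussian tail bound gives $\Phi'\le C/\sqrt\varepsilon$, so $\Phi(0)\le C\Lambda$. For $s\ge0$, we have $U\ge cs^2$ and $Z\asymp\sqrt\varepsilon$, so

$$\Phi'\asymp\varepsilon^{-1/2}e^{U/\varepsilon},\qquad\varepsilon\Phi'\ge c(\sqrt\varepsilon+d).\tag{9}$$

From $U'\ge cd$ we get $U(s)-U(r)\ge c(s-r)(d(s)+s-r)$ for $0\le r\le s\le\ell$. Hence $\int_0^s\Phi'\le C\varepsilon\Phi'(s)/(\sqrt\varepsilon+d(s))$. This remains true up to $\ell+\sqrt\varepsilon$, because $U$ changes by only $O(\varepsilon)$ beyond $\ell$. Together with (9), it gives

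$$\Phi(s)\le C\Lambda\,\frac{\varepsilon\Phi'(s)}{\sqrt\varepsilon+d(s)}\qquad(s\ge0).\tag{10}$$

(a) The bounds follow from (9) and (10). For $|s-\ell|\le\sqrt\varepsilon/\Lambda$, Laplace's method at $0$ and at $\ell$ gives

$$\Phi(s)\sim\frac1\varepsilon\cdot\sqrt{\frac{2\pi\varepsilon}{\lambda}}\cdot\frac12\sqrt{\frac{2\pi\varepsilon}{\mu}}\;e^{h/\varepsilon}=T_\varepsilon .$$

(b) For $s\ge\sqrt\varepsilon$, use (10). For $s\le\sqrt\varepsilon$, use $\Phi\le C\Lambda$.

(c) For $s\le\sqrt\varepsilon$, we have $\Phi'\le C/\sqrt\varepsilon$. At the other points of the ends, $U$ changes by $O(\varepsilon)$ on $[s-\varepsilon/\rho,s]$, so (9) gives $\Phi(s)\ge c(\varepsilon/\rho)\Phi'(s)$. The bound on $\Phi''$ follows from (8).

(d) On $[s-d/2,s]$, we have $V'\asymp d$ and $|V''|\le C$ almost everywhere, and $Z$ is constant up to a factor $1+O(e^{-c\rho^2/\varepsilon})$. Integration by parts gives

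$$\int_{s-d/2}^s\Phi'=\frac{\varepsilon\Phi'(s)}{V'(s)}\big(1+O(\varepsilon/d^2)\big).$$

By (a) and (9), $\Phi(s-d/2)$ is smaller than this by a factor $\varepsilon^{-C}e^{-cd^2/\varepsilon}$, which is $O(\varepsilon/d^2)$ because $d\ge\rho$. Since $\delta\le\varepsilon/d$, the formula for $p$ follows. The lower bound on $\Phi$ then follows from (9).

(e) We have $\delta\le\Lambda^{-2}\min(s_+,\sqrt\varepsilon)$. Thus $V_1'\ge0$ on $[0,\ell-\sqrt\varepsilon/\Lambda]$, and $\varepsilon\Phi_1''\ge1$ there. For $s\le0$ and $r=|s|\sqrt{\lambda/\varepsilon}$,

$$\varepsilon\Phi_1''=1-re^{r^2/2}\int_r^\infty e^{-t^2/2}\,dt .$$

This is a positive continuous function of $r$. ∎

### A.3 Sub- and supersolutions in the tube

Let $Q_j=\frac12\chi(d(s)/\rho)\,y^TK_j(s)y$ for $0<s<\ell$, and $Q_j=0$ otherwise. Define

$$f_j=\Phi_j(s)\,e^{Q_j/\varepsilon}.$$

Call the part of the tube with $s\ge\ell-\sqrt\varepsilon/\Lambda$ the *cap*.

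**Lemma 4.** *Fix $R$. In the tube outside the cap, every admissible $\Sigma$ satisfies*

$$\mathcal A_\Sigma f_1\le1+C\Lambda^{-2}-c\Lambda^{-3}f_1-c_R(1-u^T\Sigma u)\mathbf 1_{\{|x|\le R\sqrt\varepsilon\}}.\tag{11}$$

*In the whole tube,*

$$\mathcal A_{\nu\nu^T}f_0\ge1-C\Lambda^{-2}+c\Lambda^{-3}f_0 .\tag{12}$$

*Proof.* **The ends.** The estimates for the chart and Lemma 2 give

$$|\nabla s|=1+O(\rho^\alpha),\qquad\nabla^2s=O(\rho^{\alpha-1}),\qquad\nabla^iQ=O(\rho^{2+\alpha-i})\quad(i\le2).$$

We also have $|\nabla L|\le C\rho$ and $\nabla L\cdot\nabla s=U'+O(\rho^{1+\alpha})$. The latter holds because the tangent of $\gamma$ at each endpoint is an eigenvector of the Hessian there.

Expand $\mathcal A_\Sigma f$ and use Lemma 3(c). Since $\rho^{2+\alpha}/\varepsilon\le\varepsilon^\beta$, we obtain $Q/\varepsilon=O(\varepsilon^\beta)$ and

$$e^{-Q/\varepsilon}\mathcal A_\Sigma f=(\nu^T\Sigma\nu)\,\varepsilon\Phi''-U'\Phi'+O(\varepsilon^\beta)\Phi .$$

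By (8), the right side equals

$$1+(-1)^j\delta\Phi'-(1-\nu^T\Sigma\nu)\,\varepsilon\Phi''+O(\varepsilon^\beta)\Phi .$$

Lemma 3(b) and (e) now give (11) and (12) in the ends. For the last term of (11), note that $s=u\cdot x$, $\nu=u$ and $Q=0$ when $|x|\le R\sqrt\varepsilon$.

**The middle.** Here $x=\gamma(s)+E(s)y$, $U=U_0$ and $\nu=n$. We use only the following consequences of (5) and Lemma 2:

$$K=O(1),\qquad k,\,A',\,K'=O(1/d),\qquad k',\,K''=O(1/d^2).$$

Note that $w/d=\tilde O(\varepsilon^\beta)$, and put $J=1-k\cdot y=1+O(w/d)$.

We have $\nabla f=(f_s/J)\,n+Ef_y$. Differentiating again, the matrix $m=\varepsilon\nabla^2f/f$ has the following blocks in the frame $(n,E)$:

$$m_{11}=\frac\varepsilon f\Big(\frac{f_{ss}}{J^2}+\frac{(k'\cdot y)f_s}{J^3}-\frac{k\cdot f_y}J\Big),\qquad m_{21}=\frac\varepsilon f\Big(\frac{f_{sy}}J+\frac{k\,f_s}{J^2}\Big),\qquad m_{22}=\frac{\varepsilon f_{yy}}f .$$

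Moreover, $\mathcal A_\Sigma f/f=\operatorname{Tr}(\Sigma m)-b$, where

$$b=\frac1f\Big(\frac{L_sf_s}{J^2}+L_y\cdot f_y\Big).$$

Since $\nabla L(\gamma)$ is tangent to $\gamma$, Taylor's formula in $y$ gives

$$L_s=U'+\tfrac12y^TA'y+O(w^3/d),\qquad L_y=Ay+O(w^2).$$

From the definition of $f$ and (8),

$$\frac{\varepsilon f_s}f=p+Q_s,\qquad\frac{\varepsilon f_y}f=Ky,\qquad\frac{\varepsilon f_{ss}}f=\frac{(U'+(-1)^j\delta)p+2pQ_s+Q_s^2}{\varepsilon}+Q_{ss}+\frac1\Phi .$$

Here $Q_s=\frac12y^TK'y=O(w^2/d)$ and $Q_{ss}=O(w^2/d^2)$. The large terms $U'p/\varepsilon$ cancel in $\varepsilon f_{ss}-L_sf_s$, and Lemma 3(d) leaves

$$\frac{\varepsilon f_{ss}-L_sf_s}{f}=(-1)^j\frac{\delta p}{\varepsilon}+\frac{U'\,y^T(K'-A')y}{2\varepsilon}+\tilde O(\varepsilon^\beta).$$

This quantity is $\tilde O(1)$, so dividing it by $J^2$ changes it by only $\tilde O(\varepsilon^\beta)$. The other two terms of $m_{11}$ are $O(w/d)$. Also $L_y\cdot f_y/f=y^TAKy/\varepsilon+O(w^3/\varepsilon)$. Using (6), we conclude that

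$$m_{11}-b=(-1)^j\,\frac{\delta\Phi'}{\Phi}-j\,\frac{|Ky|^2}{\varepsilon}+\tilde O(\varepsilon^\beta).\tag{13}$$

By Lemma 3(b) and (d), $\delta\Phi'/\Phi\ge c\Lambda^{-3}$ and $f\ge e^{c\rho^2/\varepsilon-C\Lambda^2}\ge\Lambda^4$. For $j=0$ and $\Sigma=nn^T$, equation (13) therefore proves (12).

For $j=1$, we must also bound what other choices of $\Sigma$ can gain. The formulas above give

$$m_{11}=\frac{U'^2}{\varepsilon}\big(1+\tilde O(\varepsilon^\beta)\big),\qquad m_{21}=\frac{U'Ky}{\varepsilon}+\tilde O(1),\qquad m_{22}=\tilde O(1),$$

and $U'^2/\varepsilon\ge c\,\varepsilon^{-2\beta}$. Since $m_{11}>0$, every admissible $\Sigma$ satisfies

$$\operatorname{Tr}(\Sigma m)\le\lambda_{\max}(m)\le m_{11}+\frac{|m_{21}|^2}{m_{11}-\|m_{22}\|}=m_{11}+\frac{|Ky|^2}{\varepsilon}+\tilde O(\varepsilon^\beta).$$

The gain $|Ky|^2/\varepsilon$ cancels the corresponding term in (13). Hence $\mathcal A_\Sigma f_1\le-c\Lambda^{-3}f_1$, which proves (11). ∎

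We also need two size estimates. In the middle, $L-U-Q=\frac12y^T(A-K)y+O(w^3)$. In the ends, $L-U-Q=\frac12y^TA_\infty y+O(\rho^{2+\alpha})$, with $A_\infty=A(0)$ or $A(\ell)$. Thus $L-U-Q\ge c|y|^2-o(\varepsilon)$ throughout the tube. By Lemma 3,

$$f+|\nabla f|+\|\nabla^2f\|\le\varepsilon^{-C}\exp\big((L-c|y|^2-c\,s_-^2)/\varepsilon\big).\tag{14}$$

In the middle, $U+Q\le h-c\rho^2$, so $f=o(T_\varepsilon)$ there. In the ends, $Q=o(\varepsilon)$. With (7) and Lemma 3(a), this shows that

$$f_0\le(1+o(1))T_\varepsilon\quad\text{at all points of the tube that lie in }\mathcal N.\tag{15}$$

### A.4 Extension to the basin

**Lemma 5.** *There is a smooth function $G$ such that, on $\mathcal N$ and for every admissible $\Sigma$,*

$$\varepsilon^Ce^{L/\varepsilon}\le G\le\varepsilon e^{L/\varepsilon},\qquad\mathcal A_\Sigma G\le-G+CG\,\mathbf 1_{\{\operatorname{dist}(x,\{0,z\})\le C\sqrt\varepsilon\}}.$$

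*Proof.* For a constant $N\ge1$, put

$$g(l)=\frac{N}{\sqrt{(4N\varepsilon)^2+l^2}}+\frac{N}{\sqrt{(4N\varepsilon)^2+(l-h)^2}},\qquad\psi(l)=\frac l\varepsilon-\int_0^lg,\qquad G=\varepsilon e^{\psi(L)}.$$

The size bounds hold because $\int_0^{h+c_0}g\le CN\Lambda$. We have $\varepsilon g\le\frac12$ and $\varepsilon|g'|\le g/4$. Therefore, with $C_0$ independent of $N$,

$$\frac{\mathcal A_\Sigma G}{G}\le C_0+\big(\varepsilon\psi'^2+\varepsilon|\psi''|-\psi'\big)|\nabla L|^2\le C_0-\tfrac14\,g(L)\,|\nabla L|^2 .$$

By (4), $g(L)\ge N/(4N\varepsilon+C_1|\nabla L|^2)$ for a constant $C_1$. Take $N\ge8C_1(C_0+1)$. Then $\mathcal A_\Sigma G\le-G$ wherever $C_1|\nabla L|^2\ge4N\varepsilon$. By (4), the remaining points are within $C\sqrt\varepsilon$ of $0$ or $z$. ∎

Define the cutoff

$$\zeta=(1-\chi(|y|/w))\,(1-\chi(-s/w)),$$

extended by zero outside the tube. By (7), it is smooth on a neighborhood of $\mathcal N$. It equals $1$ on the *core*, the part of the tube with $|y|\le w/2$ and $s\ge-w/2$. On $\mathcal N$, put

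$$F_1=\zeta f_1+G,\qquad F_0=\zeta f_0-G .$$

Points of $\mathcal N$ outside the core are at distance at least $cw$ from $0$ and $z$. At such points $\mathcal A_\Sigma G\le-G$ and $G\ge\varepsilon^Ce^{c\Lambda^2}\ge2$. By (14), $\zeta f$ and its first two derivatives are at most $\varepsilon^{-C}e^{-c\Lambda^2}G$ there. So, outside the core, every admissible $\Sigma$ satisfies

$$\mathcal A_\Sigma F_1\le-F_1/4,\qquad\mathcal A_\Sigma F_0\ge G/2\ge1 .$$

In the core, the error term of Lemma 5 is at most $C\varepsilon f$, by Lemma 3(a). The terms $c\Lambda^{-3}f$ in Lemma 4 absorb it. We obtain two inequalities. On $\mathcal N$ outside the cap, every admissible $\Sigma$ satisfies

$$\mathcal A_\Sigma F_1\le1+C\Lambda^{-2}-c\Lambda^{-3}F_1-c_R(1-u^T\Sigma u)\mathbf 1_{\{|x|\le R\sqrt\varepsilon\}}.\tag{16}$$

On all of $\mathcal N$, every admissible field $\Sigma(x)$ that equals $\nu\nu^T$ on the core satisfies

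$$\mathcal A_\Sigma F_0\ge1-C\Lambda^{-2}.\tag{17}$$

### A.5 Proof of Proposition 1

**Part (1).** We first find a number $T'=(1-o(1))T_\varepsilon$ such that $F_1\ge T'$ at every point of $\mathcal N$ that lies in the cap, on $\partial\mathcal B$, or on $\{L=h+c_0\}$.

- If such a point is in the core, then $|s-\ell|\le\sqrt\varepsilon/\Lambda$, by (7) and the form of the stable manifold. So $f_1=\Phi_1=(1+o(1))T_\varepsilon$.
- If it is outside the core, then $L\ge h+cw^2$. This follows from (4) on $\partial\mathcal B$, and from the bound on $L-U-Q$ in the cap. So $G\ge\varepsilon^Ce^{c\Lambda^2}e^{h/\varepsilon}\ge T_\varepsilon$.

Let $\sigma$ be the first time at which $F_1(\theta_t)=T'$. Since $F_1(0)\le C\Lambda$, the process stays in $\mathcal B\cap\mathcal N$ and outside the cap before $\sigma$. In particular, $\sigma\le\tau$.

Put $r=(1+C\Lambda^{-2})/T'$, with $C$ as in (16). As $r\le c\Lambda^{-3}$, inequality (16) implies $\mathcal A_\Sigma F_1\le r(T'-F_1)$. By Itô's formula,

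$$e^{r(t\wedge\sigma)}\big(T'-F_1(\theta_{t\wedge\sigma})\big)$$

is a submartingale. It vanishes on $\{\sigma\le t\}$, and $F_1\ge0$. Hence

$$T'-F_1(0)\le e^{rt}\,T'\,P(\sigma>t)\le e^{rt}\,T'\,P(\tau>t).$$

This proves part (1). Integrating in $t$ gives $E\tau\ge(1-o(1))T_\varepsilon$, uniformly over admissible noises.

**Part (2).** Let $\Pi$ be the orthogonal projection onto $(\nabla L)^\perp$, which is smooth wherever $\zeta<1$ on $\mathcal N$. Set

$$\Sigma_\varepsilon^*=\sin^2\!\Big(\frac{\pi\zeta}2\Big)\,\nu\nu^T+\cos^2\!\Big(\frac{\pi\zeta}2\Big)\,\frac{\Pi}{D-1}.$$

This has trace one and equals $\nu\nu^T$ on the core. The $D\times(D+1)$ matrix with blocks $\sin(\pi\zeta/2)\,\nu$ and $\cos(\pi\zeta/2)\,\Pi/\sqrt{D-1}$ is a smooth square root of it near $\mathcal N$. So (1) has a strong solution there.

Near the level $h+c_0$ we have $\zeta=0$ and $\Sigma^*_\varepsilon\nabla L=0$. There

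$$dL(\theta_t)=(-|\nabla L|^2+O(\varepsilon))\,dt<0 .$$

The process therefore stays in $\mathcal N$ until $\tau$. Itô's formula, (15), (17) and $F_0(0)\ge0$ give

$$(1-C\Lambda^{-2})\,E[\tau\wedge t]\le\sup_{\mathcal N}F_0-F_0(0)\le(1+o(1))T_\varepsilon .$$

Letting $t\to\infty$ and using part (1), we get $E\tau/T_\varepsilon\to1$.

The variables $\tau/T_\varepsilon$ are thus tight. Any limit law dominates the standard exponential law, by part (1), and has mean at most one, by Fatou's lemma. It must therefore be the standard exponential law. ∎

### A.6 Proof of Proposition 2

Keep $\sigma$ and $T'$ from A.5. Since $E\sigma\le E\tau<\infty$, we have $F_1(\theta_\sigma)=T'$ almost surely. For fixed $R$, Itô's formula and (16) give

$$T'-F_1(0)+E\!\int_0^\sigma\!\Big[c\Lambda^{-3}F_1+c_R(1-u^T\Sigma_tu)\mathbf 1_{\{|\theta_t|\le R\sqrt\varepsilon\}}\Big]dt\le(1+o(1))E\sigma\le(1+o(1))T_\varepsilon .$$

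Hence $E(\tau-\sigma)=o(T_\varepsilon)$, and each of the two nonnegative terms in the integral contributes $o(T_\varepsilon)$.

Fix a ball $\{|x|\le r_0\}$ on which $|\nabla L|\ge c|x|$. Outside it, $F_1\ge G\ge\Lambda^3$. So the expected time spent outside it before $\sigma$ is $o(T_\varepsilon)$.

Itô's formula for $L$, with $L\ge0=L(0)$ on $\mathcal N$, gives $E\int_0^\sigma|\nabla L|^2dt\le C\varepsilon E\sigma$. So the expected time spent in $\{R\sqrt\varepsilon<|x|\le r_0\}$ before $\sigma$ is at most $CT_\varepsilon/R^2$. Altogether,

$$\limsup_{\varepsilon\to0}\frac1{T_\varepsilon}\,E\!\int_0^\tau(1-u^T\Sigma_tu)\,dt\le\frac{C}{R^2},$$

and $R$ is arbitrary.

Finally, every admissible $\Sigma$ satisfies $\|\Sigma-uu^T\|\le C(1-u^T\Sigma u)^{1/2}$. Indeed, its block on $u^\perp$ has trace at most $1-u^T\Sigma u$, and positivity bounds the off-diagonal block by the square root of this. The Cauchy–Schwarz inequality completes the proof. ∎

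### A.7 Proof of Proposition 3

We use the strong stable manifold theorem (Hirsch et al., 1977). In a small neighborhood of $0$, the points whose orbits decay at an exponential rate greater than $\lambda_D$ form a forward invariant $C^1$ submanifold $\mathcal W$. It is tangent at $0$ to the sum of the eigenspaces with eigenvalues greater than $\lambda_D$. By the proof of Lemma 1, $\lambda>\lambda_D$ holds exactly when the orbit $x(t)$ along $\gamma$ enters $\mathcal W$.

Suppose that $x(0)\in\mathcal W$, and take $\xi(0)\ne0$ normal to $\mathcal W$ there. Solve $\dot\xi=\nabla^2L(x(t))\xi$. The product $\xi\cdot\dot x$ is constant and vanishes at $t=0$, so $\xi$ is normal to $\gamma$.

Choose a nonzero smooth function $\omega\ge0$ supported on a short interior arc of $\gamma$, at levels of $L$ above that neighborhood of $0$. In tubular coordinates around this arc, let $\varphi=\omega\,\xi\cdot Ey$, cut off at small $|y|$. Then $\nabla\varphi=\omega\xi$ on $\gamma$.

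For small $a$, the loss $L+a\varphi$ has no new critical points and differs from $L$ only on a compact subset of $\mathcal B\cap\{0<L<h\}$. Thus $\mathcal B,H,h,\mu$ and $\mathcal W$ are unchanged. Its orbit from $z$ agrees with $x(t)$ until it meets the support of $\varphi$. Afterwards it equals $x(t)+av(t)+O(a^2)$, where $\dot v=-\nabla^2L\,v-\nabla\varphi$. Consequently,

$$\xi(0)\cdot v(0)=-\int_{-\infty}^0\omega\,|\xi|^2\,dt\ne0 .$$

For small $a\neq0$, the perturbed orbit is therefore off $\mathcal W$ at time $0$, so it has $\lambda=\lambda_D$. ∎

### A.8 Proof of Proposition 4

In a flow box inside $\mathcal U\cap\mathcal B\cap\{0<L<h\}$, choose a smooth, compactly supported $\omega\ge0$ whose time integral along every orbit close to $\gamma$ equals $1$. For $x\in\mathcal B$, let $\varphi(x)$ be the time integral of $\omega$ along the forward orbit of $x$.

Then $\varphi$ is smooth and nonnegative, $\nabla L\cdot\nabla\varphi=\omega$, and $\varphi=0$ near $0$. Orbits in $\mathcal B$ that start close to $\partial\mathcal B\cap\mathcal N$ pass close to $z$ and then follow $\gamma$, so $\varphi=1$ near that set. Hence $\varphi$ extends smoothly to $\mathcal N$, and $|\nabla\varphi|^2\le C_2|\nabla L|^2$ there.

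For a small fixed $a>0$, put

$$\kappa=(C_2+1)a^2,\qquad S=(1-\kappa)(L+a\varphi),\qquad v=\nabla L+a\nabla\varphi .$$

Where $\omega=0$, the vectors $\nabla L$ and $\nabla\varphi$ are orthogonal, so

$$(1-\kappa)\,v^T\Sigma_tv-\nabla L\cdot v\le\big((1-\kappa)(1+C_2a^2)-1\big)|\nabla L|^2\le-a^2|\nabla L|^2 .$$

Where $\omega>0$, the hypothesis bounds the left side by $(-c_1+O(a))|\nabla L|^2$, which gives the same estimate. Thus, along the process in $\mathcal N$,

$$\mathcal A_{\Sigma_t}e^{S/\varepsilon}\le\Big(C-\frac{a^2|\nabla L|^2}{2\varepsilon}\Big)e^{S/\varepsilon}.$$

For small $a$, the compact set $\mathcal N\cap\{S\le h+a/2\}$ avoids both $\partial\mathcal B$ and $\{L=h+c_0\}$. Its only critical point is $0$. On this set the right side is positive only where $|x|=O(\sqrt\varepsilon)$, so it is bounded by a constant.

Applying Itô's formula up to the time at which $S$ reaches $h+a/2$ yields

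$$C\,E\tau\ge e^{(h+a/2)/\varepsilon}-1 .$$

So $h'=h+a/4$ works.

For the last assertion, $\Sigma(0)\ne uu^T$ implies $u^T\Sigma(0)u<1$. By Lemma 1 and continuity at $0$, the hypothesis then holds in a small neighborhood of $\gamma(s)$ for any sufficiently small $s>0$. ∎
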